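# Which departures from the logistic propensity score model does the sum-of-squares test detect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Xu, Tian and Li (2026) test the logistic propensity score model under nonignorable missingness with a sum of squared residuals, calibrated by a plug-in variance or a parametric bootstrap. They assume a positive asymptotic variance and, for consistency, a nonzero population discrepancy $\Delta$. We remove both assumptions and find exactly the alternatives that each test detects. The plug-in test is consistent if and only if $\Delta\ne0$. The bootstrap test is consistent if and only if a certain homogeneous polynomial is not identically zero, which is a strictly weaker requirement. In a normal model with symmetric U-shaped nonresponse, the statistic tends to zero, yet the bootstrap test has power tending to one, while the 5% plug-in test has limiting power below 0.0001. Under the null hypothesis the ranking is reversed. The plug-in test controls its size uniformly, whereas the asymptotic size of the bootstrap test can be arbitrarily close to one. A model-based standard error gives both uniformly exact asymptotic size and the larger consistency class, without resampling.

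## 1. Introduction

Suppose that covariates $X$ are recorded for every unit, while an outcome $Y$ is recorded only when the indicator $R$ equals one. When $R$ may depend on $Y$, the usual working model is
$$
\Pr(R=1\mid X=x,Y=y)=\frac1{1+\exp\{\alpha+\beta^\top r(x)+\gamma y\}}.\tag{1}
$$
Its parameters are typically identified through an instrument, a covariate that predicts $Y$ and is absent from $r(x)$ (Wang, Shao and Kim, 2014). They can then be estimated with the help of a parametric model for the respondents (Liu, Li and Qin, 2022). Cheng et al. (2026) check (1) with a statistic $T_n$ that adapts the unweighted sum of squares of Copas (1989). We ask which wrong models this check actually detects.

The known answer is partial. Cheng et al. show that $T_n/\sqrt n$ converges to a constant $\Delta$. Their text describes $\Delta$ as nonzero under the alternative, and their consistency theorem takes this as a hypothesis. It can fail when nonresponse is concentrated in both tails of the outcome, a pattern documented for earnings by Bollinger et al. (2019). Their Condition 5 also requires a nonsingular covariance matrix. This excludes data missing completely at random and, in the model of their application, every mechanism with $\gamma=0$.

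Their simulations suggest that the two calibrations differ in a way that this theory does not describe. In Scenario IV of their Example 2, the 5% bootstrap test has power 0.564, 0.670 and 0.753 at three sample sizes. The plug-in test, based on the same statistic, has power 0.000, 0.007 and 0.019.

Vanishing variances have been studied in other problems. Andrews (1987) obtains chi-squared limits when the rank of the covariance matrix is estimated consistently, which is not the case here. Dufour, Renault and Zinde-Walsh (2013) and Drton and Xiao (2016) derive the limits of Wald statistics for singular restrictions, and their limit law reappears in our Theorem 1(iii). Drton and Williams (2011) quantify the failure of bootstrap likelihood ratio tests at irregular points. In Gaussian linear models, tests whose weights depend on fitted values are exact by conditioning (Tukey, 1949; Milliken and Graybill, 1970), and Theorem 2(i) uses an asymptotic form of that idea. Barber and Janson (2022) calibrate general statistics by sampling conditionally on a randomly perturbed estimator. To our knowledge, neither the exact consistency class nor the uniform size of the sum-of-squares test has been determined, even for complete data.

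We obtain three results. First, we give necessary and sufficient conditions for the consistency of each calibration, whatever the order to which the variance vanishes. Second, we show that the bootstrap is conservative at usual levels when the degeneracy has order one, but can reject a true null with probability near one when it has order two. Third, we prove that a model-based standard error has uniformly exact asymptotic size and detects every alternative that the bootstrap detects.

Section 2 states these results. Section 3 gives examples, Section 4 treats the model used for the children's mental health data, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Main results

### 2.1 Problem setup and three tests

We observe $n$ independent copies of $(X,R,RY)$. The covariates have distribution $F$, and the respondents' outcomes have density $f(y\mid x;\xi)$. With $\theta=(\alpha,\beta,\gamma,\xi)$, model (1) implies that $\Pr(R=1\mid X=x)$ equals $\pi_\theta(x)=1/\{1+e^{\eta_\theta(x)}\}$, where
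$$
\eta_\theta(x)=\alpha+\beta^\top r(x)+c(x;\gamma,\xi),\qquad c(x;\gamma,\xi)=\log\int e^{\gamma y}f(y\mid x;\xi)\,dy .
$$
The log-likelihood of one observation is
$$
\ell_\theta=R\log f(Y\mid X;\xi)+R\log\pi_\theta+(1-R)\log(1-\pi_\theta).
$$
A dot denotes differentiation in $\theta$, and $\psi_\theta=\dot\ell_\theta$. Write $P_{\theta,F'}$ for the null law with covariate distribution $F'$, and put $P_\theta=P_{\theta,F}$. We write $Pe$ for the mean of $e$ under $P$, and $\mathbb E_n$ and $\operatorname{Var}_n$ for the sample mean and variance. The information matrix is $I(\theta)=P_\theta\psi_\theta\psi_\theta^\top$.

Let $\hat\theta$ maximize $\mathbb E_n\ell_\theta$ over a compact set $\Theta$, and let $\hat F$ be the empirical covariate distribution. The statistic is
$$
T_n=\sqrt n\,\mathbb E_nH_{\hat\theta},\qquad H_\theta=(R-\pi_\theta)^2-\pi_\theta(1-\pi_\theta)=(R-\pi_\theta)(1-2\pi_\theta).
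$$
Fix a level $a\in(0,1)$ and put $z_a=\Phi^{-1}(1-a/2)$. We compare three tests, of which the first two are those of Cheng et al.

* The **plug-in test** rejects when $|T_n|>z_a\hat\sigma$. We take $\hat\sigma^2$ to be the sample analogue of their variance formula:
$$
\hat\sigma^2=\operatorname{Var}_n(H_{\hat\theta}+\hat h^\top\hat J^{-1}\psi_{\hat\theta}),\qquad \hat h=\mathbb E_n\dot H_{\hat\theta},\qquad \hat J=-\mathbb E_n\dot\psi_{\hat\theta}.
$$
* The **bootstrap test** rejects when $|T_n|>q_n^*$, where $q_n^*$ is the $(1-a)$-quantile of $|T_n|$ in samples from $P_{\hat\theta,\hat F}$.
* The **model-based test** rejects when $|T_n|>z_a\hat\sigma_0$, where
$$
\hat\sigma_0^2=\min_\lambda P_{\hat\theta,\hat F}(H_{\hat\theta}-\lambda^\top\psi_{\hat\theta})^2 .
$$

The last variance extends the complete-data formula in Hosmer et al. (1997). Let $\iota(x)$ be the information about $\theta$ in $f(\cdot\mid x;\xi)$, and put $w=\pi(1-\pi)$. With everything evaluated at $\hat\theta$,
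$$
\hat\sigma_0^2=\mathbb E_n\{w(1-2\pi)^2\}-\hat h_0^\top\{\mathbb E_n(w\dot\eta\dot\eta^\top+\pi\iota)\}^{-1}\hat h_0,\qquad \hat h_0=\mathbb E_n\{w(1-2\pi)\dot\eta\}.
$$

Consider a law $P$ under which $X\sim F$, $0<\Pr(R=1\mid X)<1$, and the respondent model is correct. We call $P$ a *regular alternative* if $P\ell_\theta$ has a unique maximizer $\theta^*$ in $\Theta$, this maximizer is interior, and $J=-P\dot\psi_{\theta^*}$ is nonsingular. Cheng et al. impose the same requirements on $\theta^*$ and $J$. Put
$$
\Delta=PH_{\theta^*},\qquad \Omega=J^{-1}(P\psi_{\theta^*}\psi_{\theta^*}^\top)J^{-1}.
$$

### 2.2 The order of degeneracy

The part of $H_\theta$ that survives parameter estimation is
$$
m_\theta=\Pi_\theta H_\theta,\qquad \Pi_\theta e=e-P_\theta(e\psi_\theta^\top)I(\theta)^{-1}\psi_\theta .
$$
Consider the Taylor expansion of $m_{\theta+b}$ in powers of $b$. Let $k(\theta)$ be the lowest degree that occurs, and let $Q_\theta(b)$ be the term of that degree. Thus $Q_\theta$ is a homogeneous polynomial whose coefficients are functions of one observation. Lemma 1 shows that $k(\theta)$ is finite. The conditions of Cheng et al. force $k(\theta^*)=0$.

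For a regular alternative define
$$
\Lambda(b)=P\,Q_{\theta^*}(b).
$$
If $k(\theta^*)=0$, then $\Lambda$ is the constant $\Delta$. If $k(\theta^*)\ge1$, then $\Delta=Pm_{\theta^*}=0$, but $\Lambda$ need not vanish. The leading example is a constant propensity score.

**Proposition 1.** *Let $\theta_0=(\alpha,0,0,\xi)$ and $\bar\pi=\pi_{\theta_0}$. Let $\mu(x)$ and $v(x)$ be the mean and variance of $f(\cdot\mid x;\xi)$, and put*
$$
W_b=(2\bar\pi-1)(b_\beta^\top r+b_\gamma\mu)^2-b_\gamma^2v .
$$
*Under Conditions 1–3 of the Appendix, the terms of degrees zero and one in $m_{\theta_0+b}$ vanish. The term of degree two is*
$$
\bar\pi(1-\bar\pi)(R-\bar\pi)W_b^\perp,
$$
*where $W_b^\perp$ is the residual of $W_b$ on $(1,r,\mu)$ in $L^2(F)$. If $\theta^*=\theta_0$, this term has $P$-mean $\bar\pi(1-\bar\pi)\operatorname{Cov}(R,W_b)$.*

### 2.3 Asymptotic properties

Conditions 1–4 of the Appendix are assumed from now on. They place no restriction on $k(\theta)$. We say that regular alternatives $P_n$ *approach* $P$ if they differ from $P$ only in $\Pr(R=1\mid X=x)$, and this function converges pointwise to its value under $P$.

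**Theorem 1.** *Let $P$ be a regular alternative and $k=k(\theta^*)$.*

*(i) If $\Lambda\not\equiv0$, the bootstrap and model-based tests have power tending to one. If $\Lambda\equiv0$, the power of each has upper limit less than one.*

*(ii) If $\Delta\neq0$, the plug-in test has power tending to one. If $\Delta=0$, its power has upper limit less than one.*

*(iii) Suppose that $\Delta=0$ and $\Lambda\not\equiv0$. Let $P_n$ approach $P$, with pseudo-true values satisfying $\sqrt n(\theta_n-\theta^*)\to b_0$. Under $P_n$, the bootstrap and model-based tests still have power tending to one, while*
$$
\frac{T_n}{\hat\sigma}\xrightarrow{d}\frac{\Lambda(D)}{\{\nabla\Lambda(D)^\top\Omega\,\nabla\Lambda(D)\}^{1/2}},\qquad D\sim\mathcal N(b_0,\Omega).\tag{2}
$$
*If $b_0=0$ and $\Lambda$ is a function of $j$ linearly independent linear forms, the absolute value of this limit is at most $1/k$ times a $\chi_j$ variable. Equality holds when $j=1$.*

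At a degenerate point, therefore, a test with one degree of freedom can detect many directions at once. For example, when the limiting fit is a constant $\bar\pi\neq1/2$, the bootstrap test detects any correlation of $R$ with $r_ir_j$, with $r_i\mu$, or with $(2\bar\pi-1)\mu^2-v$. The estimation error in $\hat\theta$ selects a random combination of these functions, and almost every selection is informative.

We turn to size.

**Theorem 2.** *Let $\Theta_0$ be a compact subset of the interior of $\Theta$.*

*(i) The model-based statistic is uniformly asymptotically normal:*
$$
\sup_{\theta\in\Theta_0}\sup_t\,\bigl|P_\theta(T_n/\hat\sigma_0\le t)-\Phi(t)\bigr|\to0 .
$$

*(ii) The plug-in test satisfies $\limsup_n\sup_{\theta\in\Theta_0}P_\theta(|T_n|>z_a\hat\sigma)\le a$. If $\theta\in\Theta_0$ and $Q_\theta(b)=l(b)^ke$ for a linear form $l$, then $T_n/\hat\sigma\xrightarrow{d}\mathcal N\{0,(k+1)^{-2}\}$ under $P_\theta$.*

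*(iii) Suppose that $k(\theta)\le1$ on $\Theta_0$ and $a\le\Phi(-\sqrt2)\approx0.0786$. Then $\limsup_n\sup_{\theta\in\Theta_0}P_\theta(|T_n|>q_n^*)\le a$. At each $\theta\in\Theta_0$ with $k(\theta)=1$, the limiting rejection probability is strictly less than $a$.*

The restriction on $k$ in part (iii) cannot be dropped.

**Theorem 3.** *For every $a,\epsilon\in(0,1)$ there are a model satisfying Conditions 1–4 and a sequence $\theta_n\to\theta_0$, with $k(\theta_0)=2$, such that*
$$
\lim_nP_{\theta_n}(|T_n|>q_n^*)>1-\epsilon .
$$
*The covariates take finitely many values, the strength of the instrument is fixed, and $k(\theta_n)=0$ for all large $n$.*

Thus the failure occurs along null laws that each satisfy the nonsingularity condition of Cheng et al.

## 3. Examples

**Example 1 (nonresponse in both tails).** Let $X=(U,Z)$ be centred normal with nonsingular covariance matrix, where $Z$ is a scalar instrument and $r(x)=u$. Respondents follow $\mathcal N\{\mu(x),v\}$, with $\mu(x)=\xi_0+\xi_1^\top u+\xi_2z$ and $\xi_2>0$.

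Here $\eta_\theta(x)=\delta_0+\delta^\top x$, and $\theta\mapsto(\delta_0,\delta,\xi)$ is a diffeomorphism. In the new coordinates the likelihood factors into a logistic regression of $R$ on $X$ and a normal regression. In particular, $T_n$ is the classical complete-data statistic, so our results apply to that test too.

Let the true $\xi_0$ be zero. Let the odds of nonresponse given $(x,y)$ be $O(|y|)$, where $O$ is positive and strictly increasing; one choice is $e^{|y|-2}$. By Bayes' formula, the odds given $x$ alone are
$$
E\,O(|\mu(x)+\sqrt vN|),\qquad N\sim\mathcal N(0,1),
$$
which we assume finite. They increase strictly with $|\mu(x)|$. Hence
$$
\operatorname{Cov}(R,X)=0,\qquad C_0:=\operatorname{Cov}(R,\mu^2)<0 .
$$
By the factorization and the strict concavity of the logistic likelihood, this is a regular alternative for large enough $\Theta$, with $\beta^*=0$ and $\gamma^*=0$. Thus $\Delta=0$, however pronounced the U-shape is.

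Write $b_\beta^\top U+b_\gamma\mu=l(b)\mu+E_b$, where $l$ is a nonzero linear form and $E_b$ is centred and independent of $(\mu,R)$. If the response rate $\bar\pi$ is not $1/2$, Proposition 1 gives $k=2$ and
$$
\Lambda(b)=\bar\pi(1-\bar\pi)(2\bar\pi-1)\,C_0\,l(b)^2 .
$$
By Theorem 1, the bootstrap and model-based tests are consistent. Its proof shows that $T_n$ has order $n^{-1/2}$, while their critical values have order $n^{-1}$.

By (2), the plug-in statistic behaves in absolute value like half the robust Wald statistic for the fitted slope $l$. Its power tends to $2\Phi(-2z_a)$, which is about $0.00009$ at the 5% level. This limit depends neither on $O$ nor on the number of covariates.

Now suppose that $\bar\pi=1/2$. Since $(R-\pi_\theta)\eta_\theta$ is a combination of scores,
$$
m_\theta=\Pi_\theta[(R-\pi_\theta)\{\tanh(\eta_\theta/2)-\eta_\theta/2\}].
$$
The expression in braces begins with $-\eta_\theta^3/24$, so $k=3$ and $\Lambda(b)=-C_0b_\alpha l(b)^2/8$. The same two tests are consistent. The limiting power of the plug-in test is at most $\Pr(\chi_2\ge3z_a)$, which is below $10^{-7}$ at the 5% level.

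This is the qualitative pattern of the simulation quoted in Section 1. We do not claim that the scenario simulated there is exactly degenerate.

**Example 2 (an alternative missed by all three tests).** Keep the normal respondent model, omit $U$, and let $Z$ be uniform on four points. Fix an interior $\theta$ with $k(\theta)=0$. Choose $\phi\neq0$ orthogonal in $L^2(F)$ to $1$, $z$ and $1-2\pi_\theta$.

The four normal densities are linearly independent. Multiplying the odds $e^{\alpha+\gamma y}$ by a function of $y$ uniformly close to one can therefore produce any marginal response probabilities sufficiently close to $\pi_\theta$. In particular, it can produce $\pi_\theta+\epsilon\phi$ for small $\epsilon>0$. This alternative has a valid instrument, $\theta^*=\theta$ and $\Lambda=\Delta=0$. None of the tests is consistent against it.

## 4. The children's mental health model

In the application of Cheng et al., the variables $Y$, $X_1$ and $X_2$ are binary, $r(x)=x_2$, and $\operatorname{logit}\mu(x)=\xi_0+\xi_1x_1+\xi_2x_2$. Assume that $\xi_1>0$ and that all four covariate cells have positive probability.

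Put $g(t)=\tanh(t/2)$, so that $1-2\pi_\theta=g(\eta_\theta)$. Every function of $x_2$ is linear in $x_2$, and therefore
$$
m_\theta=\Pi_\theta[(R-\pi_\theta)\{g(\eta_\theta)-g(\alpha+\beta x_2)\}].
$$
This vanishes whenever $\gamma=0$, so the whole missing-at-random submodel is degenerate. At such a point the term of degree one is
$$
2b_\gamma\,\Pi_\theta\{(R-\pi_\theta)\pi_\theta(1-\pi_\theta)\mu\}.
$$
It is zero only if $\pi_\theta(1-\pi_\theta)\mu$ lies in the span of $1$, $x_2$ and $\mu$. Differencing in $x_1$ shows that this requires $\pi_\theta(1-\pi_\theta)$ to be the same at both values of $x_2$.

Apart from that case, $k=1$ and Theorem 2 applies. Under missingness at random, the plug-in statistic tends to $\mathcal N(0,1/4)$, so its nominal 5% test has limiting rejection probability about $0.00009$. The 5% bootstrap test is strictly conservative, and the model-based test has limiting rejection probability 5%. The Wald statistic reported for $\gamma$ is 1.976, so the fitted model lies about two standard errors from this submodel. We have not reanalysed the data.

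## 5. Conclusion

The plug-in test detects exactly the regular alternatives with $\Delta\ne0$. The bootstrap test detects the larger class with $\Lambda\not\equiv0$, but its size is not uniformly controlled. The model-based test detects the larger class and has uniformly exact asymptotic size. None of the three is omnibus.

These results are asymptotic and hold the covariate distribution fixed. They also assume nonsingular Fisher information. Weak instruments, studied by Bücker (2026), cause a different degeneracy that we have not treated.

## Appendix

### A. Regularity conditions and preparation

#### A.1 Regularity conditions

Let $\mathcal X$ be the support of $F$, and let $\Theta^+\supset\Theta$ be open and connected. Call a function on $\mathcal X\times\Theta^+$ *tame* if it has two properties. First, it is real analytic in $\theta$ for each $x$. Second, the function and each of its $\theta$-derivatives are jointly continuous and bounded by $Ce^{C|x|}$, locally uniformly in $\theta$, where $C$ may depend on the derivative.

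**Condition 1.** $E\exp(\epsilon|X|^2)<\infty$ for some $\epsilon>0$.

**Condition 2.** With respect to a fixed measure, $f(y\mid x;\xi)=\exp\{\tau^\top S(y)-A(\tau)\}$ is a minimal exponential family, and $\tau=\tau(x;\xi)$ is interior to its natural parameter space. The functions $\tau$, $A(\tau)$ and $\eta$ are tame, as are the moments of $S(Y)$ under $f$ up to order four.

**Condition 3.** The map $\theta\mapsto P_\theta$ is one-to-one on $\Theta$, and $I(\theta)$ is nonsingular on $\Theta^+$.

**Condition 4.** $m_\theta\ne0$ for at least one $\theta\in\Theta^+$.

Conditions 1 and 2 cover the Bernoulli, normal and gamma designs simulated by Cheng et al., with $\gamma<0$ in the gamma case. Condition 3 is the identification that the instrument is meant to supply. Condition 4 excludes only models in which $T_n=0$ whenever $\hat\theta$ is interior.

#### A.2 Preparation

Put $G(x)=\exp(|x|^{3/2})$ and $\zeta=(1,R,R\,S(Y)^\top)^\top$. Every tame function is $O(G)$, and $G(X)$ has moments of all orders. Let $\mathcal B$ be the Banach space of functions $e=\phi(X)^\top\zeta$ with $\phi$ continuous and
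$$
\|e\|=\sup_{x\in\mathcal X}|\phi(x)|/G(x)<\infty .
$$
The components of $\zeta$ are linearly independent given $X$. Hence an element of $\mathcal B$ that vanishes almost surely, under a null law or a regular alternative, has norm zero. Also $|e|\le\|e\|\mathcal E$, where $\mathcal E=G(X)|\zeta|$.

The coefficients of $\ell_\theta$, $\psi_\theta$ and $H_\theta$ are tame. By Taylor's theorem, these are $C^\infty$ maps into $\mathcal B$. It follows that $\Pi_\theta$ is $C^\infty$ in operator norm and that $m_\theta$ is $C^\infty$ in $\mathcal B$. By construction,
$$
P_{\theta,F'}\,m_\theta=0\ \text{ for every }F',\qquad P_\theta(m_\theta\psi_\theta)=0.\tag{3}
$$

For distributions on $\mathcal X$, write $F_n\to F$ if $F_n$ converges weakly to $F$ and $\int G^6dF_n\to\int G^6dF$. Under this convergence, $P_{\theta,F'}(e_1e_2)$ is jointly continuous in $(\theta,F',e_1,e_2)$, and $P_{\theta,F'}\mathcal E^4$ is locally bounded. If the covariates are sampled from $F_n\to F$, then $\hat F\to F$ in probability, by the weak law for uniformly integrable arrays.

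When $\mathbb E_n\psi_{\hat\theta}=0$, replacing $H$ by $m$ leaves $T_n$, $\hat\sigma_0$ and $\hat\sigma$ unchanged. This is immediate for the first two. For the third, write $m_\theta=H_\theta-\lambda_\theta^\top\psi_\theta$. Then $\mathbb E_n\dot m_{\hat\theta}=\hat h+\hat J\lambda_{\hat\theta}$, so
$$
m_{\hat\theta}+(\mathbb E_n\dot m_{\hat\theta})^\top\hat J^{-1}\psi_{\hat\theta}=H_{\hat\theta}+\hat h^\top\hat J^{-1}\psi_{\hat\theta}.\tag{4}
$$

We use two published results on real analytic functions.

**Noetherianity** (Frisch, 1967). The ring of germs of real analytic functions on a compact cube is Noetherian.

**Resolution of singularities** (Hironaka's theorem, as stated by Atiyah, 1970). Let $K\not\equiv0$ be real analytic near $\theta_0$. There is a proper analytic map $\varphi$ from a real analytic manifold to a neighbourhood of $\theta_0$ that is an isomorphism over $\{K\neq0\}$. Each point of the manifold has local analytic coordinates $s$, centred there, in which $K\circ\varphi$ is a monomial times a nonvanishing analytic function.

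### B. Four lemmas

The factorization in the first lemma follows an idea of Watanabe (2009). With unbounded covariates $m_\theta$ need not be analytic in $\theta$, so we first pass to a finite design.

**Lemma 1.** *For every $\theta_0\in\Theta^+$, the order $k(\theta_0)$ is finite. Moreover, the elements $m_\theta/\|m_\theta\|$, for $\theta$ near $\theta_0$ with $m_\theta\ne0$, form a relatively compact subset of $\mathcal B$.*

*Proof.* Since $I(\theta_0)$ is nonsingular, the conditional information matrices given $X=x$ have no common null vector, and finitely many of them already have none. Choose a finitely supported $F'$ whose information matrix $I'(\theta)$ is nonsingular on a closed cube $\mathcal C$ centred at $\theta_0$.

Define $\Pi'_\theta$ using $F'$ in place of $F$, and put $m'_\theta=\Pi'_\theta H_\theta$. Both projections annihilate the scores, so
$$
m_\theta=\Pi_\theta m'_\theta,\qquad m'_\theta=\Pi'_\theta m_\theta .
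$$
The two norms are therefore comparable on $\mathcal C$, and it suffices to prove both assertions for $m'$.

Write $m'_\theta=\phi(X,\theta)^\top\zeta$. For each $x$, the function $\det I'(\theta)\,\phi(x,\theta)$ extends analytically to $\Theta^+$. If all derivatives of $m'$ vanished at $\theta_0$, these functions would vanish identically. Then $m_\theta=0$ on the dense set $\{\det I'\neq0\}$, and hence everywhere, contrary to Condition 4. Thus $k(\theta_0)<\infty$.

The components of $\phi(x,\cdot)$, for $x\in\mathcal X$, generate an ideal of analytic germs on $\mathcal C$. By Noetherianity, finitely many of them generate it. Let $K$ be the sum of their squares. On $\mathcal C$ we have
$$
|\phi(x,\theta)|\le C_xK(\theta)^{1/2}\quad(x\in\mathcal X),\qquad K(\theta)^{1/2}\le C\|m'_\theta\|.\tag{5}
$$

Apply the resolution theorem to $K$. Since $K\ge0$, on a small coordinate cube $(K\circ\varphi)^{1/2}$ is comparable to $|s^\nu|$ for a multi-index $\nu$. If $\nu_1\ge1$, the first inequality in (5) shows that $m'\circ\varphi$ vanishes on $\{s_1=0\}$. Hence
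$$
m'_{\varphi(s)}=s_1\int_0^1\partial_1(m'\circ\varphi)(ts_1,s_2,\ldots)\,dt .
$$
The quotient by $s_1$ is a smooth map into $\mathcal B$. By continuity, its coefficients obey the same bound with $\nu_1$ reduced by one. Repeating the argument gives $m'_{\varphi(s)}=s^\nu e(s)$ with $e$ smooth.

The second inequality in (5) keeps $\|e(s)\|$ away from zero. The normalized elements $\pm e(s)/\|e(s)\|$ therefore lie in a compact set. By properness, finitely many coordinate cubes cover the preimage of a small closed ball about $\theta_0$. Finally, (5) shows that every $\theta$ in that ball with $m'_\theta\ne0$ has $K(\theta)\neq0$, and so has a preimage. ∎

**Lemma 2.** *Let $\theta_n\to\theta_0$ and $k=k(\theta_0)$. Every subsequence has a further subsequence along which*
$$
M_n(b):=\rho_n^{-1}m_{\theta_n+b/\sqrt n}\to Q(b)\ \text{ locally uniformly},\qquad \liminf_n n^{k/2}\rho_n>0,\tag{6}
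$$
*for some numbers $\rho_n>0$ and some nonzero polynomial $Q$ of degree at most $k$ with coefficients in $\mathcal B$. If $\sqrt n(\theta_n-\theta_0)\to b_0$, then (6) holds along the whole sequence with $\rho_n=n^{-k/2}$ and $Q(b)=Q_{\theta_0}(b_0+b)$.*

*Proof.* Take the Taylor polynomial of degree $k$ of $b\mapsto m_{\theta_n+b/\sqrt n}$, and let $\rho_n$ be the largest norm of its coefficients. Some derivative of order $k$ is nonzero at $\theta_0$, so $\liminf n^{k/2}\rho_n>0$. After division by $\rho_n$, the Taylor remainder is locally uniformly $O(n^{-1/2})$.

For fixed $b$, the sequence $M_n(b)$ is thus bounded, and Lemma 1 makes it relatively compact. The coefficients of a polynomial of degree at most $k$ are fixed linear combinations of its values at finitely many points. The normalized coefficients therefore converge along a subsequence, and one of the limits has norm one. The last assertion is Taylor's theorem at $\theta_0$. ∎

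The next two lemmas concern the following settings, and (6) is assumed in each.

* **(N)** The data come from $P_n=P_{\theta_n,F_n}$, where $F_n\to F$ and $\theta_n$ tends to an interior point $\theta_0$ of $\Theta$. Put $P=P_{\theta_0}$ and $J=I(\theta_0)$.
* **(A)** The data come from regular alternatives $P_n$ that approach a regular alternative $P$, with pseudo-true values $\theta_n\to\theta_0=\theta^*$. The constant sequence is allowed.

Write $\psi=\psi_{\theta_0}$ and $\mathbb G_n=\sqrt n(\mathbb E_n-P_n)$. Let $\mathbb G$ be centred Gaussian with covariance $\operatorname{Cov}_P$. Let $Q_n$ be the Taylor polynomial of $M_n$ at zero of degree $k+1$, and define
$$
B_n=\sqrt n(\hat\theta-\theta_n),\qquad V_n(b)=\sqrt n\,\mathbb E_nM_n(b),\qquad \kappa(b)=\{P_{\theta_0}Q(b)^2\}^{1/2}.
$$
Since $\kappa^2$ is a nonzero polynomial, $\kappa>0$ almost everywhere. Passing to the limit in (3) gives
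$$
P_{\theta_0}Q(b)=0,\qquad P_{\theta_0}\{Q(b)\psi\}=0\qquad\text{for all }b.\tag{7}
$$

**Lemma 3.** *In either setting the following hold.*

*(i) $B_n=J^{-1}\mathbb G_n\psi+o_p(1)$.*

*(ii) $V_n(b)=\mathbb G_nQ(b)+\sqrt n\,P_nQ_n(b)+o_p(1)$ locally uniformly in $b$, and the same holds for the gradients.*

*(iii) $\hat\sigma_0/\rho_n=\kappa(B_n)+o_p(1)$. With probability tending to one,*
$$
\frac{T_n}{\rho_n}=V_n(B_n),\qquad \frac{\hat\sigma^2}{\rho_n^2}=\operatorname{Var}_n\{M_n(B_n)+\nabla V_n(B_n)^\top\hat J^{-1}\psi_{\hat\theta}\}.\tag{8}
$$

*(iv) In setting (N), put $V(b)=\mathbb GQ(b)$ and $B=J^{-1}\mathbb G\psi$. Then $V$ is independent of $B$, and*
$$
\Bigl(B_n,\frac{T_n}{\rho_n},\frac{\hat\sigma_0}{\rho_n},\frac{\hat\sigma^2}{\rho_n^2}\Bigr)\xrightarrow{d}\bigl(B,\ \kappa(B)N,\ \kappa(B),\ \kappa(B)^2+\nabla V(B)^\top J^{-1}\nabla V(B)\bigr),
$$
*where $N=V(B)/\kappa(B)$ is standard normal and independent of $B$.*

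*Proof.* In both settings $P_n\mathcal E^4$ is bounded and $P_n(e_1e_2)\to P(e_1e_2)$ for $e_1,e_2\in\mathcal B$. Chebyshev's inequality gives $\mathbb E_n(e_1e_2)\to P(e_1e_2)$ in probability. The bound
$$
|\mathbb E_n(e_1e_2)|\le\|e_1\|\,\|e_2\|\,\mathbb E_n\mathcal E^2
$$
makes this convergence uniform on compact subsets of $\mathcal B$. Since $1\in\mathcal B$, it includes first moments. Lyapunov's theorem gives finite-dimensional convergence of $\mathbb G_n$ to $\mathbb G$. Also $\mathbb G_n(e_n-e)=o_p(1)$ whenever $e_n\to e$ in $\mathcal B$.

(i) The criterion $\mathbb E_n\ell_\theta$ converges uniformly to $P\ell_\theta$, whose unique maximizer is $\theta_0$. Hence $\hat\theta\to\theta_0$ in probability, and $\mathbb E_n\psi_{\hat\theta}=0$ with probability tending to one. Expand this equation about $\theta_n$. Since $P_n\psi_{\theta_n}=0$, we obtain $\{J+o_p(1)\}B_n=\mathbb G_n\psi_{\theta_n}=\mathbb G_n\psi+o_p(1)$.

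(ii) By (6), the derivatives of $M_n$ of order $k+2$ are locally $O(n^{-1})$. Thus $M_n-Q_n$ and its gradient are locally $O(n^{-1})$ in $\mathcal B$, and they contribute $O_p(n^{-1/2})$ to $V_n$ and $\nabla V_n$. It also follows that $Q_n\to Q$ pointwise, and hence coefficientwise. The coefficients of $\mathbb G_n(Q_n-Q)$ are therefore $o_p(1)$.

(iii) Formula (8) follows from (4), because $\nabla V_n(B_n)=\rho_n^{-1}\mathbb E_n\dot m_{\hat\theta}$. Next, $\hat\sigma_0^2/\rho_n^2$ is the residual second moment of $M_n(B_n)$ on $\psi_{\hat\theta}$ under $P_{\hat\theta,\hat F}$. By joint continuity, it differs by $o_p(1)$ from the residual second moment of $Q(B_n)$ on $\psi$ under $P_{\theta_0}$. The latter is $\kappa(B_n)^2$, by (7).

(iv) Put $\theta_{n,t}=\theta_n+tb/\sqrt n$. By (3), $M_n(b)$ has mean zero under $P_{\theta_{n,1},F_n}$. Differentiating the density along this segment gives
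$$
\sqrt n\,P_nM_n(b)=-\int_0^1b^\top P_{\theta_{n,t},F_n}\{M_n(b)\psi_{\theta_{n,t}}\}\,dt\ \longrightarrow\ -b^\top P\{Q(b)\psi\}=0 .
$$
So the polynomial $\sqrt nP_nQ_n$ tends to zero pointwise, and hence coefficientwise. By (7), the jointly Gaussian objects $V$ and $B$ are uncorrelated, and thus independent. Given $B$, the variable $V(B)$ is $\mathcal N\{0,\kappa(B)^2\}$. The stated limit follows from (i)–(iii), with the cross term in (8) vanishing by (7). ∎

**Lemma 4.** *Let $B'\sim\mathcal N\{0,I(\theta_0)^{-1}\}$ and $N'\sim\mathcal N(0,1)$ be independent. Let $q(b)$ be the $(1-a)$-quantile of $\kappa(b+B')|N'|$. Then $q$ is continuous and positive, and in either setting*
$$
q_n^*/\rho_n=q(B_n)+o_p(1).
$$

*Proof.* The distribution function of $\kappa(b+B')|N'|$ is continuous, vanishes at zero, and is strictly increasing on $[0,\infty)$. It depends continuously on $b$. Hence $q$ is continuous and positive.

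Let $q_n(b,F')$ be the $(1-a)$-quantile of $|T_n|/\rho_n$ in samples from $P_{\theta_n+b/\sqrt n,F'}$. Take deterministic sequences $b_n\to b$ and $F'_n\to F$. Apply Lemma 3(iv) with centre $\theta_n+b_n/\sqrt n$ and limit polynomial $Q(b+\cdot)$. This gives $q_n(b_n,F'_n)\to q(b)$.

Now $q_n^*/\rho_n=q_n(B_n,\hat F)$, the sequence $B_n$ is tight, and $\hat F\to F$ in probability. The claim follows. ∎

### C. Proof of Theorem 1

Take $\rho_n=n^{-k/2}$. The matrix $\Omega$ is nonsingular, because no nonzero combination of scores vanishes $P$-almost surely.

**Step 1. The case $\Lambda\not\equiv0$.** We allow $P_n$ to approach $P$ with $\sqrt n(\theta_n-\theta^*)\to b_0$. By Lemma 2, $P_nQ_n\to\Lambda(b_0+\cdot)$ coefficientwise. Lemma 3 gives
$$
n^{-1/2}\bigl(V_n(B_n),\nabla V_n(B_n)\bigr)\xrightarrow{d}\bigl(\Lambda(D),\nabla\Lambda(D)\bigr).
$$
Since $\Lambda(D)\ne0$ almost surely, $|T_n|/\rho_n\to\infty$ in probability. Both $q_n^*/\rho_n$ and $\hat\sigma_0/\rho_n$ are $O_p(1)$. The bootstrap and model-based tests therefore have power tending to one.

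If $k=0$ and $P_n=P$, then $\Lambda=\Delta\ne0$ and $\hat\sigma=O_p(1)$. The plug-in test is then consistent as well.

If $k\ge1$, then $\Delta=0$. Euler's identity $k\Lambda(D)=D^\top\nabla\Lambda(D)$ shows that $\nabla\Lambda(D)\neq0$ almost surely. The gradient term thus dominates the variance in (8), and (2) follows.

Now let $b_0=0$ and $\Lambda(b)=\tilde\Lambda(Lb)$, where $L$ has $j$ independent rows. As in Dufour et al. (2013), Euler's identity and the Cauchy–Schwarz inequality bound the absolute value of the limit in (2) by
$$
k^{-1}\{(LD)^\top(L\Omega L^\top)^{-1}LD\}^{1/2}.
$$
This is distributed as $\chi_j/k$, and equality holds when $j=1$. Taking $L$ to be the identity shows that the power of the plug-in test has upper limit less than one.

**Step 2. The case $\Lambda\equiv0$.** Here $P_n=P$ and $\Delta=0$. We have $Q=Q_{\theta^*}$ and $Q_n=Q+n^{-1/2}Q^+$, where $Q^+$ is homogeneous of degree $k+1$. Put
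$$
V(b)=\mathbb GQ(b)+PQ^+(b),\qquad B=J^{-1}\mathbb G\psi .
$$
By Lemmas 3 and 4, $|T_n|/\rho_n$ converges in distribution to $|V(B)|$. Jointly with it, the three critical values divided by $\rho_n$ converge to
$$
q(B),\qquad z_a\kappa(B),\qquad z_a\bigl[\operatorname{Var}_P\{Q(B)+\nabla V(B)^\top J^{-1}\psi\}\bigr]^{1/2},\tag{9}
$$
where the variance is computed with $B$ and $V$ held fixed.

All three limits are positive almost surely. For the last, zero variance would make the expression in braces a constant element of $\mathcal B$. Multiplying it by $Q(B)$, integrating under $P_{\theta^*}$ and using (7) would give $\kappa(B)=0$.

These limits are functions of the centred Gaussian vector $\Xi$ that lists $\mathbb G\psi$ and the coefficients of $\mathbb GQ$. Replace $\Xi$ by $t\Xi$, with $t>0$. By homogeneity, $|V(B)|$ is multiplied by $t^{k+1}$, while the last two quantities in (9) are multiplied by $t^k$. The first becomes $q(tB)$, which tends to $q(0)>0$ as $t\downarrow0$.

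For small $t$, therefore, the statistic is strictly below all three critical values with positive probability under the law of $t\Xi$. The laws of $t\Xi$ and $\Xi$ are equivalent, so this event also has positive probability under the law of $\Xi$. By the portmanteau theorem, the power of each test has upper limit less than one. ∎

### D. Proof of Theorem 2

For the uniform statements it suffices to consider an arbitrary sequence $\theta_n$ in $\Theta_0$. By compactness and Lemma 2, every subsequence has a further subsequence along which $\theta_n\to\theta_0\in\Theta_0$ and (6) holds. We work along it, in setting (N) with $F_n=F$.

**Part (i).** Lemma 3(iv) gives $T_n/\hat\sigma_0\xrightarrow{d}N$. The convergence of distribution functions is uniform in $t$ because $\Phi$ is continuous.

**Part (ii).** By the same lemma, the limit of $|T_n|/\hat\sigma$ is at most $|N|$. This proves the bound on size.

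Suppose that $\theta$ is fixed and $Q(b)=l(b)^ke$. Let $N_0$ and $N_1$ be the standardized versions of $\mathbb Ge$ and $l(B)$, which are independent. The limit of $T_n/\hat\sigma$ is symmetric, with absolute value
$$
(N_0^{-2}+k^2N_1^{-2})^{-1/2}.
$$
Since $E\exp(-t/N_0^2)=\exp(-\sqrt{2t})$, the sum $N_0^{-2}+k^2N_1^{-2}$ has the law of $(k+1)^2N_0^{-2}$. This is the identity of Shepp (1964), and it gives the stated limit.

**Part (iii).** Here $Q$ is affine, so $\kappa$ is convex. Put $\Psi(u)=2\Phi(-z_a/u)$ and $\Psi(0)=0$. This function is increasing and $\Psi(1)=a$. Its second derivative has the sign of $z_a^2-2u^2$, so it is convex on $[0,z_a/\sqrt2]$.

Fix $b$ with $\kappa(b)>0$, and put $u_\pm=\kappa(b\pm B')/\kappa(b)$. Convexity of $\kappa$ gives $u_++u_-\ge2$. We claim that
$$
\Psi(u_+)+\Psi(u_-)\ge2a.\tag{10}
$$
If both arguments are at most $z_a/\sqrt2$, this follows from the convexity and monotonicity of $\Psi$. Otherwise one term exceeds $2\Phi(-\sqrt2)\ge2a$.

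Take expectations in (10) and use the symmetry of $B'$. This yields
$$
\Pr\{\kappa(b+B')|N'|>z_a\kappa(b)\}\ge a,
$$
so $q(b)\ge z_a\kappa(b)$. By Lemmas 3 and 4, the limiting rejection probability is
$$
\Pr\{\kappa(B)|N|>q(B)\}\le a .
$$
At a fixed $\theta$ with $k(\theta)=1$, the function $\kappa$ is unbounded. Then (10) is strict with positive probability, so $q(b)>z_a\kappa(b)$ and the limit is less than $a$. ∎

### E. Proof of Proposition 1

The scores for $(\alpha,\beta,\gamma)$ are $-(R-\pi_\theta)(1,r,\partial_\gamma c)$, and $\Pi_\theta$ annihilates them. With $g(t)=\tanh(t/2)$, it follows that
$$
m_\theta=\Pi_\theta\bigl[(R-\pi_\theta)\{g(\eta_\theta)-g(\alpha)-g'(\alpha)(\beta^\top r+\gamma\,\partial_\gamma c)\}\bigr].
$$
Since $c=\gamma\mu+\gamma^2v/2+O(\gamma^3)$, the expression in braces equals
$$
\tfrac12g''(\alpha)(\beta^\top r+\gamma\mu)^2-\tfrac12g'(\alpha)\gamma^2v+O(|\theta-\theta_0|^3).
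$$
At $\theta_0$ we have $g'=2\bar\pi(1-\bar\pi)$ and $g''=(2\bar\pi-1)g'$. The leading term is therefore $\bar\pi(1-\bar\pi)W_b$, with $b=\theta-\theta_0$.

The scores at $\theta_0$ are $-(R-\bar\pi)(1,r,\mu)$ and $R\,\partial_\xi\log f$. The latter is orthogonal to all functions of $(R,X)$. Hence $\Pi_{\theta_0}\{(R-\bar\pi)W_b\}=(R-\bar\pi)W_b^\perp$.

If $\theta^*=\theta_0$, the population score equations give $P\{(R-\bar\pi)(1,r,\mu)\}=0$. This proves the last assertion. ∎

### F. Proof of Theorem 3

Let $X=(U,Z)$, with $U\in\mathbb R^d$ and $r(x)=u$. With probability $1/2$, set $U=0$ and let $Z=\pm1$ with equal probabilities. Otherwise set $Z=0$, and let $U$ be uniform on the $d+1$ vertices of a regular simplex with mean zero and identity covariance matrix. Thus $X$ has $d+3$ support points, mean zero, and covariance matrix equal to half the identity.

Let respondents follow $\mathcal N(\xi z,1)$, with $\xi>0$. Then
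$$
\eta_\theta=\alpha+\gamma^2/2+\beta^\top u+\gamma\xi z,
$$
and Conditions 1–3 hold. Take an interior point $\theta_0=(\alpha,0,0,1)$ with $\bar\pi\ne1/2$.

The orthogonal complement of $(1,U,Z)$ in $L^2(F)$ is spanned by $2Z^2-1$, and
$$
E\{(2Z^2-1)(b_\beta^\top U+b_\gamma Z)^2\}=\tfrac12(b_\gamma^2-|b_\beta|^2).
$$
By Proposition 1, Condition 4 holds and $k(\theta_0)=2$. Moreover, the $L^2(P_{\theta_0})$ norm of $Q_{\theta_0}(b)$ is $C\,\bigl|b_\gamma^2-|b_\beta|^2\bigr|$ for some $C>0$. The $(\beta,\gamma)$ block of $I(\theta_0)^{-1}$ is $\omega^2$ times the identity, where $\omega^2=2/\{\bar\pi(1-\bar\pi)\}$.

Let $b_0$ have $\gamma$-component $\omega\sqrt{2d}$ and all other components zero. Put $\theta_n=\theta_0+b_0/\sqrt n$. Since $Q_{\theta_0}(b_0)\ne0$, we have $k(\theta_n)=0$ for large $n$. By Lemmas 2–4, with $Q=Q_{\theta_0}(b_0+\cdot)$, the rejection probability converges to
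$$
\Pr\{\kappa(B)|N|>q(B)\}.\tag{11}
$$

It remains to let $d$ grow in (11). With $N_1$ standard normal and independent of $\chi^2_d$,
$$
\frac{\kappa(B)}{C\omega^2}\overset{d}{=}\bigl|(\sqrt{2d}+N_1)^2-\chi_d^2\bigr|=d+O_p(\sqrt d).
$$
The bootstrap adds an independent copy $B'$ of $B$, and the terms of order $d$ then cancel:
$$
\frac{\kappa(B+B')}{C\omega^2}\overset{d}{=}\bigl|(\sqrt{2d}+\sqrt2N_1)^2-2\chi_d^2\bigr|=\bigl|4\sqrt d\,N_1+2N_1^2-2(\chi_d^2-d)\bigr| .
$$
The last variable has mean $O(\sqrt d)$. Markov's inequality gives
$$
q(B)\le a^{-1}E\{\kappa(B+B')|N'|\mid B\},
$$
so $q(B)/(C\omega^2)=O_p(\sqrt d)$. Hence $q(B)/\kappa(B)\to0$ in probability as $d\to\infty$, and (11) tends to one. Any sufficiently large fixed $d$ proves the theorem. ∎

## References

Andrews, D. W. K. (1987). Asymptotic results for generalized Wald tests. *Econometric Theory* 3, 348–358.

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics* 23, 145–150.

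Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics* 50, 2514–2544.

Bollinger, C. R., Hirsch, B. T., Hokayem, C. M. and Ziliak, J. P. (2019). Trouble in the tails? What we know about earnings nonresponse 30 years after Lillard, Smith, and Welch. *Journal of Political Economy* 127, 2143–2185.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Cheng, M., Xu, Y., Tian, Q. and Li, P. (2026). A goodness-of-fit test for the logistic propensity score model under nonignorable missing data. arXiv:2604.21110.

Copas, J. B. (1989). Unweighted sum of squares test for proportions. *Applied Statistics* 38, 71–80.

Drton, M. and Williams, B. (2011). Quantifying the failure of bootstrap likelihood ratio tests. *Biometrika* 98, 919–934.

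Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22, 38–59.

Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae* 4, 118–138.

Hosmer, D. W., Hosmer, T., le Cessie, S. and Lemeshow, S. (1997). A comparison of goodness-of-fit tests for the logistic regression model. *Statistics in Medicine* 16, 965–980.

Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. *Statistica Sinica* 32, 271–292.

Milliken, G. A. and Graybill, F. A. (1970). Extensions of the general linear hypothesis model. *Journal of the American Statistical Association* 65, 797–807.

Shepp, L. (1964). Normal functions of normal random variables. *SIAM Review* 6, 459–460.

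Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* 5, 232–242.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24, 1097–1116.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
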